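# SPARSE RECOVERY WITHOUT CLEAN WINDOWS: SINUSOIDS AND OFF-GRID PULSES AT THE UNIQUENESS BOUND

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Algebraic methods for sparse representation separate sinusoids from a second family of atoms by finding a window of samples that the second family does not touch. No such window exists when the second family consists of bandlimited pulses at arbitrary positions, or of discontinuities seen through an ideal low-pass filter.

In this paper, we show that the window is not needed. We consider sums of $K$ exponentials whose envelopes are rational functions of degree at most $P$ with a common denominator. This class contains mixtures of off-grid sinusoids and sinc pulses, and the Fourier coefficients of piecewise sinusoidal signals. All its members are identifiable from $N$ consecutive samples if and only if $N\ge 4PK+2K$. We give a randomised algorithm that recovers every member in expected polynomial time whenever this inequality holds, with no assumption on grids, separation or amplitudes. We also give a deterministic algorithm of complexity $\mathcal O(N^3)$ for $N\ge 5PK+2K$. As in Prony's method, the samples are noiseless, and arithmetic and polynomial root finding are exact.

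***Index Terms***— Sparse representation, union of frames, Prony's method, finite rate of innovation, piecewise sinusoidal signals.

## 1. INTRODUCTION

Signals often combine oscillations with sharp transients, and no single basis describes both concisely. It is then natural to write the observation as $\mathbf y=\mathbf D\mathbf x\in\mathbb C^N$, where $\mathbf D$ is the union of two dictionaries and $\mathbf x$ selects $K_p$ atoms from the first and $K_q$ from the second. Basis Pursuit [1] finds $\mathbf x$ when the sparsity is small compared with the inverse of the mutual coherence [2]. This guarantee disappears when frequencies and positions vary continuously, because the coherence is then equal to one.

The ProSparse algorithm of Dragotti and Lu [3] does not depend on coherence. For the Fourier and canonical bases, it lists all representations with $K_pK_q<N/2$ by applying Prony's method to a *clean* window, that is, one with no spikes. Oñativia, Lu and Dragotti [4] extended it to the DCT and the one-level Haar basis, and to a DCT frame paired with a local dictionary. The second dictionary has to remain local. The same restriction is present in the probabilistic analysis of ProSparse [5], in sparse interpolation with errors [6] and in the convex demixing of sines and spikes [7]. A single pulse $\operatorname{sinc}(n-\tau)$ with $\tau\notin\mathbb Z$ already affects every sample.

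The same difficulty appears in the theory of signals with finite rate of innovation (FRI) [8]. A piecewise sinusoidal signal with $P$ unknown frequencies and $K$ unknown breakpoints has about $PK$ parameters. The global annihilation method of Berent, Dragotti and Blu [9], and the method of Batenkov for polynomial moments [10], lead to linear systems with on the order of $KP^2$ unknowns. Bounds on the number of moments needed for uniqueness, when the differential equation is fixed, are given in [11]. The case of a single piece is solved by rational interpolation in [12].

Both problems lead to one model. Let $P,K\ge1$. We call $\mathbf y\in\mathbb C^N$ a *$(P,K)$-signal* if

$$Q(n)\,y[n]=\sum_{z\in\mathcal C}p_z(n)\,z^n,\qquad 0\le n<N, \tag{1}$$

where $\mathcal C\subset\mathbb C\setminus\{0\}$ has at most $K$ elements, and $Q$ and the $p_z$ are non-zero polynomials of degree at most $P$. We call the elements of $\mathcal C$ the *carriers* and the functions $R_z=p_z/Q$ the *envelopes*. Only $\mathbf y$, $P$ and $K$ are known. A sample at a zero of $Q$ is unconstrained, so ordinary spikes are included.

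Here, we prove that for this model worst-case uniqueness and polynomial-time recovery begin at exactly the same number of samples,

$$N\ge 2K(2P+1). \tag{2}$$

To our knowledge, no polynomial-time method was known to be correct for all $(P,K)$-signals even with $N=\mathcal O(PK)$. Complexity counts exact operations on complex numbers, with polynomial root finding as a primitive.

Section 2 shows that (2) is the uniqueness bound and gives a simple algorithm that comes within a factor $5/4$ of it. Section 3 attains (2) by means of a random walk on subspaces; Proposition 3 is the main result. Section 4 applies it to unions of continuous dictionaries.

## 2. RECONSTRUCTION BASED ON A TIME-VARYING FILTER

Let $S$ be the shift, $(Sf)[n]=f[n+1]$. The solutions of $\prod_z(S-z)^{m_z}f=0$, for distinct non-zero $z$, are the sequences $\sum_z f_z(n)z^n$ with $\deg f_z<m_z$. We say that they have *order* at most $\sum_z m_z$. We repeatedly use the following standard fact: if a sequence of order at most $N$ vanishes at $N$ consecutive integers, then all its polynomials $f_z$ are zero. We write $g[n]$ for the right-hand side of (1).

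### 2.1. The uniqueness bound

**Proposition 1.** *If (2) holds, the carriers and envelopes of a $(P,K)$-signal are uniquely determined. If (2) fails, some $\mathbf y\in\mathbb C^N$ has two representations with disjoint sets of carriers, each made of $K$ complex sinusoids and at most $P$ spikes.*

*Proof.* Given two representations $Qy=g$ and $Q'y=g'$, the sequence $Q'g-Qg'$ has order at most $2K(2P+1)$ and vanishes at all $N$ samples. Under (2), this gives $Q'p_z=Qp'_z$ for every $z$, where absent polynomials are taken to be zero.

For the converse we use the picket fence, as in [13], [6]. The sequence $\frac1{2K}\sum_{z^{2K}=1}z^{n+1}$ is non-zero only when $2K$ divides $n+1$. If (2) fails, this happens at no more than $2P$ samples. Split the sequence as $f+f'$, with $K$ sinusoids in each part, and also as $s+s'$, with at most $P$ spikes in each part. Then $y=f-s=s'-f'$. Each expression is of the form (1), with $Q$ vanishing at its spikes. $\square$

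### 2.2. Reconstruction from a list of candidates

It is enough to find a short list that contains the carriers. Given a finite set $\mathcal Z\subset\mathbb C\setminus\{0\}$, consider the linear system

$$q(n)\,y[n]=\sum_{z\in\mathcal Z}q_z(n)\,z^n,\qquad 0\le n<N, \tag{3}$$

in polynomials $q,q_z$ of degree at most $P$. We *accept* a solution if $q\neq0$ and at most $K$ of the $q_z$ are non-zero. Under (2), any accepted solution gives the true carriers and envelopes, by Proposition 1.

To *test* $\mathcal Z$ means to compute one non-zero solution of (3), when there is one, for $\mathcal Z$ and for each set $\mathcal Z\setminus\{z\}$, and to check whether any of these solutions is accepted.

**Lemma 1.** *Assume (2) and $\mathcal C\subseteq\mathcal Z$. If $|\mathcal Z|\le2K$, every non-zero solution of (3) is accepted. If $|\mathcal Z|\le 9K/4$, the test of $\mathcal Z$ produces an accepted solution.*

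*Proof.* If $|\mathcal Z|\le2K$, the argument of Proposition 1 gives $Qq_z=qp_z$ for all $z$. Every solution is thus a multiple of $(Q,(p_z))$ by a rational function, and every non-zero solution is accepted.

Now let $|\mathcal Z|\le9K/4$. Suppose that three solutions $v_1,v_2,v_3$ are independent over the field $\mathbb C(n)$. Put $\rho=\lfloor P/2\rfloor$ and consider $\sum_i r_iv_i$ with $\deg r_i\le\rho$. Since $3(\rho+1)>\rho+P+1$, some non-trivial combination has $q$-component zero. It defines a non-zero sequence that vanishes at all samples and has order at most

$$\tfrac{9K}{4}\left(\tfrac{3P}{2}+1\right)\le 4PK+2K\le N,$$

which is impossible. The solutions therefore have rank at most two over $\mathbb C(n)$.

If the rank is one, all non-zero solutions are accepted. If it is two, the first part of the lemma shows that some solution has $q_z\ne0$ for some $z\notin\mathcal C$. Removing this $z$ keeps the true solution and reduces the rank to one. $\square$

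### 2.3. Prony's method with polynomial taps

We replace the constant taps of the annihilating filter by polynomials $h_0,\dots,h_{2K}$ of degree less than $2P$, and solve the linear system

$$\sum_{a=0}^{2K}h_a(n+a)\,y[n+a]=0,\qquad 0\le n<N-2K. \tag{4}$$

Allowing a longer recurrence in order to lower the degree of its coefficients is a familiar device in computer algebra [14]. The determinant argument below is a discrete relative of Shidlovskii's lemma [15].

**Proposition 2.** *Assume $N\ge5PK+2K$. There exists a deterministic algorithm, with a worst-case complexity of $\mathcal O(N^3)$, that finds the carriers and envelopes of every $(P,K)$-signal.*

*Proof.* System (4) has a non-zero solution. Indeed, take $h_a=Qr_a$ with $\deg r_a<P$. There are $(2K+1)P$ free coefficients, while the resulting sequence $\sum_aS^a(r_ag)$ lies in a space of dimension at most $2PK$.

Now take any non-zero solution and define, for $z\in\mathcal C$, the rational function

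$$U_z(n)=\sum_{a=0}^{2K} z^a\,h_a(n+a)\,R_z(n+a).$$

We claim that every $U_z$ is zero. Suppose instead that $\mathcal C'=\{z:U_z\ne0\}$ has $\rho\ge1$ elements, and put $I=2K+\rho$. Consider the polynomial matrix

$$\mathbf A(n)=\begin{bmatrix}\operatorname{diag}\big(Q(n+i)\big)_i&\big(-z^ip_z(n+i)\big)_{i,z}\\[2pt] \big(h_{i-s}(n+i)\big)_{s,i}&\mathbf 0\end{bmatrix},$$

where $0\le i<I$, $0\le s<\rho$, $z\in\mathcal C$, and $h_a=0$ outside $0\le a\le2K$. By (1) and (4), the vector $\big((y[n+i])_i,(z^n)_z\big)$ is in the kernel of $\mathbf A(n)$ for every integer $0\le n\le N-I$.

Let $\Delta(n)$ be the determinant formed by the first $I$ columns and the columns indexed by $\mathcal C'$. Add to column $z$ the first $I$ columns with weights $z^iR_z(n+i)$. This clears its upper part and leaves $\big(z^sU_z(n+s)\big)_s$ below. Hence

$$\Delta(n)=\prod_{i<I}Q(n+i)\cdot\det\big(z^sU_z(n+s)\big)_{s<\rho,\;z\in\mathcal C'}.$$

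If column $z$ of the last determinant is divided by $U_z(n)$, the limit as $n\to\infty$ is a non-zero Vandermonde determinant. So $\Delta$ is a non-zero polynomial, of degree at most $IP+\rho(2P-1)$.

The same column operation shows that each column indexed by $\mathcal C\setminus\mathcal C'$ lies in the span of the first $I$ columns for generic $n$. By continuity, this holds at every $n$ for which those $I$ columns are independent. The kernel vector above then forces $\Delta(n)=0$ for $0\le n\le N-I$. Therefore $N-I+1\le IP+\rho(2P-1)$, that is,

$$N\le 2PK+2K+3P\rho-1<5PK+2K.$$

This contradiction proves the claim.

Let $\delta=\max_a\deg h_a$, and let $H$ be the non-zero polynomial whose $a$-th coefficient is the coefficient of $n^\delta$ in $h_a$. For $z\in\mathcal C$ we have

$$H(z)=\lim_{n\to\infty}\frac{U_z(n)}{n^\delta R_z(n)}=0.$$

The non-zero roots of $H$ thus form a list of at most $2K$ candidates that contains $\mathcal C$, and Lemma 1 applies. The algorithm solves two linear systems of size $\mathcal O(N)$ and finds the roots of $H$. $\square$

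## 3. EXTENSION TO THE UNIQUENESS BOUND

Proposition 2 uses $PK$ more samples than (2). This resembles the loss that the basic decoder of an algebraic-geometry code suffers from the genus of the curve, which Feng and Rao removed by majority voting [16]. We also use a majority, but of a different kind.

Consider the span of the $2P+1$ sequences $n^ky[n]$, $0\le k\le2P$. It contains the $P+1$ sequences $n^kg[n]$, $0\le k\le P$, and these satisfy a common recurrence of order at most $K(2P+1)$. Under (2), *more than half of a known subspace therefore obeys an unknown recurrence of order at most half its length.* We show how to find a filter in which more than half of the zeros are zeros of that recurrence, and then how to improve such partial information until Lemma 1 applies.

### 3.1. Shortening and lengthening a subspace

A vector of length $M$ has two *sub-windows* of length $M-1$, obtained by deleting its first or its last entry. For a subspace $Y\subseteq\mathbb C^M$ we define:

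- $Y^-\subseteq\mathbb C^{M-1}$, the span of the sub-windows of the elements of $Y$;
- $Y^+\subseteq\mathbb C^{M+1}$, the space of vectors whose two sub-windows both lie in $Y$.

These are dual to the operations on spaces of binary forms studied by Iarrobino [17]. The map $(f,f')\mapsto(f[n+1]-f'[n])_{0\le n<M-1}$ on $Y\times Y$ has image $Y^-$ and a kernel isomorphic to $Y^+$. It follows that

$$\dim Y^-+\dim Y^+=2\dim Y. \tag{5}$$

We call $Y$ *closed* if $Y\ne\mathbb C^M$ and $\dim Y^+=\dim Y$.

**Lemma 2.** *Let $Y$ be closed, of dimension $d$ and codimension $c=M-d$. There is a non-zero polynomial $G$ of degree at most $d$, computable by linear algebra, such that*

$$Y=\{f:(G(S)f)[n]=0\text{ for }0\le n<c\}.$$

*Proof.* Let $V$ be the $c$-dimensional space of polynomials $v$ of degree less than $M$ such that $(v(S)f)[0]=0$ for all $f\in Y$. The corresponding space for $Y^+$ is $V+SV$, which therefore has dimension $c+1$.

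The set $\mathcal D$ of degrees that occur in $V$ has $c$ elements, and $\mathcal D\cup(\mathcal D+1)$ has at most $c+1$. So $\mathcal D$ is an interval. Moreover, $V+SV=V\oplus\mathbb C\,Sv_{\max}$, where $v_{\max}\in V$ has maximal degree. Comparing degrees shows that $Sv\in V$ whenever $v\in V$ has non-maximal degree. If $G$ is a non-zero element of least degree, $V$ is therefore spanned by $G,SG,\dots,S^{c-1}G$. $\square$

We call $G$ the *filter* of $Y$.

For the analysis only, fix an integer $m\ge2$ and a polynomial $F$ of degree $\ell$ with $F(0)\ne0$. Let $\mathcal E_M\subseteq\mathbb C^M$ consist of the first $M$ samples of the solutions of $F(S)f=0$. We attach two scores to $Y\subseteq\mathbb C^M$:

$$X(Y)=m\dim(Y\cap\mathcal E_M)-\dim Y,\qquad W(Y)=X(Y)+M-m\ell. \tag{6}$$

We also attach a score to each non-zero polynomial $G$:

$$X_G=m\deg\gcd(F,G)-\deg G .$$

**Lemma 3.** *Assume $W(Y)>0$. Then:*

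*(a) $M>\ell$ and $Y\ne\mathbb C^M$;*

*(b) $X(Y^-)+X(Y^+)\ge2X(Y)$;*

*(c) if $Y$ is closed with filter $G$, then $X_G\ge X(Y)$.*

*Proof.* (a) If $M\le\ell$, then $W(Y)\le m(M-\ell)\le0$. If $M>\ell$ and $Y=\mathbb C^M$, then $W(Y)=0$.

(b) Since $M>\ell$, each equation of the recurrence on $M+1$ samples fits in one of the two sub-windows. Hence $(Y\cap\mathcal E_M)^\pm\subseteq Y^\pm\cap\mathcal E_{M\pm1}$. Now apply (5) to $Y$ and to $Y\cap\mathcal E_M$.

(c) Let $\gamma=\deg\gcd(F,G)$ and $\sigma=\dim(Y\cap\mathcal E_M)$. The operator $G(S)$ maps the solutions of $F$ onto the solutions of $F/\gcd(F,G)$, a space of dimension $\ell-\gamma$. Restricting the latter to $c$ consecutive samples has rank $\min(c,\ell-\gamma)$. So $\sigma=\max(\ell-c,\gamma)$. Since $W(Y)=c-m(\ell-\sigma)>0$, we have $\sigma>\ell-c$ and thus $\sigma=\gamma$. Finally, $\deg G\le\dim Y$. $\square$

### 3.2. A random walk on subspaces

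The following procedure does not use $F$ or $m$.

> **Walk$(Y,x)$.** The input is a subspace $Y\subseteq\mathbb C^{M_0}$ and an integer $x\ge1$.
>
> 1. Draw an integer $i\ge1$ with probability $2^{-i}$, and set $r=2^ix$.
> 2. Let $M$ be the current length and $h=r+M-M_0$. Replace $Y$ by $Y^+$ with probability $\frac{h+1}{2h}$, and by $Y^-$ otherwise. Make such moves only while $Y$ is neither closed nor equal to $\mathbb C^M$, and make at most $T=720N^3$ of them.
> 3. Return the filter $G$ of $Y$ if $Y$ is closed. Otherwise return $G=1$.

Note that $h\ge1$ throughout, and that the cost is polynomial in $N$ when $M_0\le N$.

**Lemma 4.** *Assume $N\ge6$, $m\ell\le3N$, $X(Y)\ge x$ and $W(Y)\ge x$. The output of Walk$(Y,x)$ satisfies*

$$\mathbb E\left[X_G^4\,\mathbf 1\{X_G>x/2\}\right]\ge x^4/32 .$$

*Proof.* We first study the *fair* walk, which makes each move with probability $1/2$. Its probabilities and expectations are denoted by $\mathbb P_0$ and $\mathbb E_0$.

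*Lower bounds for the scores.* We define non-negative integers $\xi,\omega$ along the walk, starting from $\xi=\omega=x$. The walk is *alive* while both are positive. We stop it when it dies, when $Y$ is closed, or after $T$ moves.

At a live state, let $\alpha=X(Y^-)-X(Y)$. Let $\beta$ be the integer nearest to $\alpha$ in the interval

$$\big[-\min(\xi,\omega-1),\ \min(\xi,\omega+1)\big].$$

The new values are

$$(\xi',\omega')=\begin{cases}(\xi+\beta,\ \omega+\beta-1)&\text{after shortening,}\\ (\xi-\beta,\ \omega-\beta+1)&\text{after lengthening.}\end{cases}$$

They are non-negative, and $\omega-\xi=M-M_0$ at all times.

We claim that $X(Y)\ge\xi$ and $W(Y)\ge\omega$ while the walk is alive. Suppose that this holds at the current state. Shortening changes the two scores by $\alpha$ and $\alpha-1$. By Lemma 3(b), lengthening changes them by at least $-\alpha$ and $1-\alpha$. There are three cases:

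- If $\beta=\alpha$, both moves preserve the claim.
- If $\beta<\alpha$, shortening preserves it and lengthening kills the walk.
- If $\beta>\alpha$, lengthening preserves it and shortening kills the walk.

This proves the claim. In particular, a live walk never reaches $\mathbb C^M$, by Lemma 3(a).

*A submartingale.* Conditionally on the past, $\mathbb E_0[\omega']=\omega$. The key point is that $\beta$ is an integer, so that

$$\mathbb E_0[\xi'\omega']=\xi\omega+\beta(\beta-1)\ge\xi\omega . \tag{7}$$

Let $\mu$ be the largest value of $\xi$ so far. Following the form of the Azéma–Yor martingales [18], put

$$Z=\omega\,\mu\,(2\xi-\mu).$$

We have $\mu'(2\xi'-\mu')\ge\mu(2\xi'-\mu)$. This is an equality if $\mu'=\mu$, and otherwise the difference is $(\xi'-\mu)^2$. Together with (7), it gives $\mathbb E_0[Z']\ge Z$. Hence $\mathbb E_0[Z]\ge x^3$ when the walk stops. We also have $Z\le\omega\xi^2$, and $Z>0$ only if the walk is alive and $\mu<2\xi$.

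*The limit on the number of moves.* At a live state, $\dim Y<m\ell\le3N$, and one move later $\dim Y<6N$. By (5), $\dim Y$ is a martingale, and it changes by at least one at every move. Its square therefore gains at least one per move in expectation. So the expected number of remaining moves from any live state is at most $36N^2$.

By Markov's inequality, the walk continues beyond a further $72N^2$ moves with probability at most $1/2$. It is thus alive and not closed after $T$ moves with probability at most $2^{-10N}$. In that event $\xi\le3N$ and $\omega\le3N+T$, so such paths contribute at most $9N^2(3N+T)2^{-10N}<1/2$ to $\mathbb E_0[Z]$.

Call a path *good* if it ends alive, at a closed subspace, with $\mu<2\xi$. From now on $\xi,\omega,\mu$ denote final values. We have shown that

$$\mathbb E_0\left[\omega\xi^2\,\mathbf 1\{\text{good}\}\right]\ge x^3/2 . \tag{8}$$

*Comparison with the actual walk.* On a good path, $\xi>\mu/2\ge x/2$. Choose $i\ge1$ such that $2\xi\le r<4\xi$, where $r=2^ix$. Along the path $h>r-\mu>0$, and the final value of $h$ is $r+\omega-\xi\ge\omega$.

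The value $i$ is drawn with probability $x/r$, and the transition probabilities in step 2 telescope. The procedure therefore follows this path with probability at least

$$\frac xr\cdot\frac\omega r\cdot\mathbb P_0(\text{path})\ \ge\ \frac{x\,\omega}{16\,\xi^2}\,\mathbb P_0(\text{path}).$$

Its output then has $X_G\ge\xi>x/2$, by Lemma 3(c). Multiplying by $\xi^4$, summing over the good paths and using (8) gives the result. $\square$

### 3.3. Building the list of candidates

Let $\mathcal Z$ be the current list of candidates, and let $\Lambda=\mathcal C\setminus\mathcal Z$ be the set of missing carriers. We filter out the candidates and run the walk on what remains. We then convert multiplicities into a list by a random threshold, in the manner of generalised minimum distance decoding [19].

> **Round$(\mathcal Z,B,a,x)$.** The parameters are integers $B>P$ and $a,x\ge1$.
>
> 1. Put $E(S)=\prod_{z\in\mathcal Z}(S-z)^B$ and $M_0=N-|\mathcal Z|B-a+1$. If $M_0<1$, do nothing.
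> 2. Let $Y\subseteq\mathbb C^{M_0}$ be spanned by the first $M_0$ samples of $S^sE(S)(n^ky)$, for $0\le s<a$ and $0\le k<B$. Compute $G=\text{Walk}(Y,x)$.
> 3. Draw $\theta$ uniformly from $\{1,\dots,B\}$. Add to $\mathcal Z$ every non-zero root of $G$ of multiplicity at least $\theta$.

We measure progress by the *gain* $\Gamma$, defined as the decrease of $|\mathcal Z|+m|\Lambda|$ during the round. Each new true candidate contributes $m-1$ to $\Gamma$, and each new false candidate contributes $-1$.

**Lemma 5.** *Let $m\in\{2,3\}$, $N\ge6$ and $a\le|\Lambda|$. Put $X_0=a\big(m(B-P)-B\big)$, and assume*

$$x\le X_0,\qquad x\le X_0+N-a+1-\big(|\mathcal Z|+m|\Lambda|\big)B. \tag{9}$$

*Then there is an integer $i\ge0$ such that $\Gamma>2^ix/(4B)$ with probability at least $2^{-5i-6}$.*

*Proof.* Take $F(S)=\prod_{z\in\Lambda}(S-z)^B$, so that $\ell=|\Lambda|B$. Since $X_0\le(m-1)\ell$, (9) gives $\ell<M_0\le N$. In particular, $m\ell\le3N$.

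The space $Y$ contains the samples of $E(S)\sum_{s<a}S^s(r_sg)$ for all polynomials $r_s$ of degree less than $B-P$. These sequences are annihilated by $F(S)$.

Suppose that the $r_s$ are not all zero, and let $\delta$ be their maximal degree. Their coefficients of $n^\delta$ define a non-zero polynomial of degree less than $a\le|\Lambda|$, which fails to vanish at some $z\in\Lambda$. The component of $\sum_sS^s(r_sg)$ with carrier $z$ is then non-zero. It stays non-zero under $E(S)$, because $E(z)\ne0$. Since $M_0>\ell$, the sampled sequence is non-zero as well.

It follows that $\dim(Y\cap\mathcal E_{M_0})\ge a(B-P)$, while $\dim Y\le aB$. Hence $X(Y)\ge X_0$, and by (9) both scores are at least $x$. Lemma 4 applies.

Fix $G$ and sum the gain over the $B$ values of $\theta$. A root in $\Lambda$ of multiplicity $k$ contributes $(m-1)\min(k,B)\ge m\min(k,B)-k$. Any other root of multiplicity $k$ contributes at least $-k$. So the mean of $\Gamma$ over $\theta$ is at least $X_G/B$.

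Put $\eta=x/(4B)$. If $X_G>x/2$, then $X_G/B-\eta\ge X_G/(2B)$. Jensen's inequality and Lemma 4 give

$$\mathbb E\left[(\Gamma-\eta)_+^4\right]\ge\frac{x^4}{512B^4}=\frac{\eta^4}2 .$$

The left-hand side is at most $\sum_{i\ge0}(2^{i+1}\eta)^4\,\mathbb P(\Gamma>2^i\eta)$. This sum would be less than $\eta^4/2$ if $\mathbb P(\Gamma>2^i\eta)<2^{-5i-6}$ for every $i$. $\square$

### 3.4. Recovery whenever uniqueness holds

A *trial* has two stages. The first finds three quarters of the carriers, and uses each gain to make the next one larger. The second finds the remaining carriers.

> **Stage 1.** Start with $\mathcal Z=\emptyset$ and $u=0$. While $u\le2K$, run a round with
> $$B=2P+1+\Big\lfloor\frac{uP}{2K}\Big\rfloor,\qquad a=\Big\lceil\frac K4\Big\rceil,\qquad x=1+\Big\lfloor\frac{uP}8\Big\rfloor .$$
> After each round, draw $i\ge0$ with probability $2^{-i-1}$ and increase $u$ by $1+\lfloor2^ix/(4B)\rfloor$.
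>
> **Stage 2.** Do the following separately for each list that occurred in Stage 1, including the empty list. Let $a$ be the largest power of two not exceeding $K$. Run up to $K$ rounds with
> $$B=\lfloor8P/5\rfloor+1,\qquad x=a(2B-3P).$$
> Before each round, draw $i\ge0$ with probability $2^{-i-1}$ and divide $a$ by $2^i$, stopping if $a<1$.
>
> **Output.** Test every list that occurred in either stage, as in Section 2.2. Return any accepted solution.

The algorithm repeats independent trials until a solution is accepted.

**Proposition 3.** *Assume $N\ge2K(2P+1)$ and let $\mathbf y\in\mathbb C^N$ be an arbitrary $(P,K)$-signal. The algorithm above finds its carriers and envelopes. The output is always correct, and the expected complexity is $N^{\mathcal O(1)}$, with an absolute exponent.*

*Proof.* Correctness follows from Proposition 1, and each trial has polynomial expected cost. It remains to show that a trial succeeds with probability $N^{-\mathcal O(1)}$. Note that $N\ge6$.

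*Stage 1.* We use $m=2$. Call a state *valid* if

$$|\mathcal Z|+2|\Lambda|\le2K-u .$$

The initial state is valid. Consider a valid state with $|\Lambda|\ge K/4$, so that $a\le|\Lambda|$. Then $X_0=a(B-2P)>uP/8$, which gives $x\le X_0$. We also have $X_0\ge a$ and $2KB\le N+uP$. Therefore

$$X_0+N-a+1-(2K-u)B\ \ge\ 1-uP+uB\ \ge\ x,$$

and (9) holds.

Let $i$ be the integer given by Lemma 5. With probability at least $2^{-6i-7}$, the gain exceeds $2^ix/(4B)$ and the algorithm then draws this same $i$. The gain is an integer, so in that event the new state is valid.

In the first round, $x=1$, $B\le4P$ and $\Gamma\le K$. Hence $2^i<16PK$, and the round leads to a valid state with probability at least $2^{-7}(16PK)^{-6}$.

In later rounds, $u\ge1$ and still $B\le4P$, so $x/(4B)>u/128$. The new value $u'$ then satisfies $u'/u>1+2^i/128$. Choose an absolute constant $C$ such that $2^{6i+7}\le(1+2^i/128)^C$ for all $i\ge0$. The round leads to a valid state with parameter $u'$ with probability at least $(u/u')^C$.

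Valid states have $u\le2K$. By downward induction on $u$, a valid state with $u\ge1$ therefore leads to a valid state with $|\Lambda|<K/4$ with probability at least $(u/2K)^C$. Altogether, with probability $N^{-\mathcal O(1)}$, Stage 1 produces a list that satisfies

$$|\Lambda|<K/4,\qquad |\mathcal Z|+3|\Lambda|\le9K/4 . \tag{10}$$

*Stage 2.* We use $m=3$. Assume (10) and $\Lambda\neq\emptyset$, and suppose that $a$ is the power of two with $a\le|\Lambda|<2a$. Since $B>8P/5$, we have $x=X_0>aB/8$.

We also have $9B\le16P+7$. For $P=1$ this reads $18\le23$, and for $P\ge2$ it follows from $B\le8P/5+1$. Consequently

$$N-a+1-\tfrac94KB\ \ge\ \tfrac K4\,(16P+7-9B)\ \ge\ 0,$$

and (9) holds.

Because $\Gamma\le2|\Lambda|<4a$ and $x/(4B)>a/32$, the integer $i$ of Lemma 5 is at most $6$. So $\Gamma>a/32$ with probability at least $2^{-36}$. In that event (10) is preserved, and the round finds at least $\Gamma/2>|\Lambda|/128$ of the missing carriers.

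After at most $L=1+128\ln K$ such rounds, and in any case after at most $K$ of them, $\Lambda$ is empty. The required values of $a$ are non-increasing. Passing from $a$ to the next required value $a'$ has probability $a'/(2a)$, and these ratios telescope. Stage 2 therefore reaches $\Lambda=\emptyset$, with (10) still true, with probability at least $2^{-37L}/K=N^{-\mathcal O(1)}$.

At that point $\mathcal C\subseteq\mathcal Z$ and $|\mathcal Z|\le9K/4$. By Lemma 1, the test accepts a solution. $\square$

**Remark 1.** By Proposition 1, the number of samples in Proposition 3 cannot be reduced even by one, for any $P$ and $K$ and for any algorithm. The exponent that the proof gives is very large. Proposition 3 settles the question of tractability, while Proposition 2 provides the algorithm of low complexity.

## 4. UNION OF FRAMES

We now return to sparse representations. Both dictionaries are continuous, and neither needs to be local in the observed samples.

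### 4.1. Sinusoids and off-grid pulses

Let $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, and consider

$$y[n]=\sum_{k=1}^{K_p}a_ku_k^n+\sum_{k=1}^{K_q}b_k\operatorname{sinc}(n-\tau_k),\qquad0\le n<N. \tag{11}$$

The $u_k$ are distinct non-zero complex numbers, the $\tau_k$ are distinct real numbers in $[0,N-1]$, and the amplitudes are non-zero. Integer values of $\tau_k$ give spikes. An atom of a DCT frame of any redundancy accounts for at most two exponentials.

**Corollary 1.** *Let $K_p,K_q\ge1$. If $N\ge2(K_p+1)(2K_q+1)$, all the parameters in (11) can be recovered in expected polynomial time. If $N\ge(K_p+1)(5K_q+2)$, they can be recovered deterministically with complexity $\mathcal O(N^3)$. If $N<2K_p(2K_q+1)$, representations with at most $K_p$ exponentials and $K_q$ pulses are not always unique.*

*Proof.* For integer $n$ we have $(n-\tau)\operatorname{sinc}(n-\tau)=-(-1)^n\sin(\pi\tau)/\pi$. So (11) is a $(K_q,K_p+1)$-signal with $Q(n)=\prod_k(n-\tau_k)$, and Propositions 2 and 3 give its envelopes.

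The envelope at $u_k\ne-1$ is $a_k$. The envelope at $-1$ is

$$a-\sum_{\tau_k\notin\mathbb Z}\frac{b_k\sin(\pi\tau_k)}{\pi(n-\tau_k)},$$

where $a$ is the amplitude of $(-1)^n$, possibly zero. Its partial fractions give $a$ and the off-grid pulses. Subtracting the known atoms leaves the spikes. The last statement is Proposition 1. $\square$

### 4.2. DCT and Haar atoms in continuous time

Let $f(t)$ have period one and at most $K$ breakpoints per period. Suppose that between breakpoints it satisfies $Q(D)f=0$, where $D=(j2\pi)^{-1}d/dt$ and $Q\ne0$ has degree at most $P$. A Dirac may also be present at each breakpoint. The roots of $Q$ are the frequencies, and their amplitudes may change from piece to piece. Repeated roots give polynomial amplitudes.

We observe the Fourier coefficients $\hat f[n]$ on a band of $N$ consecutive integers. This is equivalent to taking $N$ uniform samples after an ideal filter [8]. We assume that every integer root of $Q$ lies in the band, since a harmonic outside the band leaves no trace in the data.

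**Corollary 2.** *Under these assumptions, $f$ can be recovered in expected polynomial time, given exact evaluation of elementary functions, whenever $N\ge2K(2P+1)$. For smaller $N$, the data do not always determine $f$.*

*Proof.* The distribution $Q(D)f$ is a combination of Diracs and their first $P$ derivatives at the breakpoints $t_k$. Taking Fourier coefficients gives (1) for all $n\in\mathbb Z$, with carriers among the numbers $e^{-j2\pi t_k}$. After a shift of the index, Proposition 3 yields the carriers and envelopes.

Outside the band $Q(n)\ne0$, so $\hat f[n]=\sum_zR_z(n)z^n$ there. All the Fourier coefficients of $f$ are thus known.

To obtain $f$ explicitly, take a non-zero solution of (3) with $\mathcal Z=\mathcal C$ and with $q$ of least degree. Since $q_z=qR_z$, division with remainder shows that $q$ divides $Q$. Equation (3) then holds for all $n\in\mathbb Z$, so $q(D)f=0$ away from the points given by the carriers. The breakpoints and frequencies are now known, and the amplitudes solve a linear system of polynomial size. Its solution is unique, because the integer roots of $q$ lie in the band and the first part of the proof applies.

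For smaller $N$, the example of Proposition 1 gives two different signals with the same data. Each consists of $K$ Diracs and at most $P$ harmonics in the band. $\square$

**Remark 2.** Suppose that $f$ is given on $[0,1)$ by $K_p$ cosines with arbitrary real frequencies and phases, plus $K_q$ Haar atoms with arbitrary real positions and widths. This is the continuous-time form of the dictionary in [4], with all scales allowed. It corresponds to $P=2K_p+1$ and $K=3K_q+1$. Thus $2(3K_q+1)(4K_p+3)$ Fourier coefficients suffice, provided that the band contains zero and both signs of any integer frequency.

## 5. CONCLUSIONS

We have shown that sinusoids can be separated from pulses and discontinuities without clean windows, grids or separation conditions. For $(P,K)$-signals, recovery takes expected polynomial time as soon as $N\ge4PK+2K$, which is exactly the condition for all such signals to be identifiable. With $5PK+2K$ samples, two linear systems and one root-finding step are enough.

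These results concern exact data, and we make no claim about stability under noise. We also do not list solutions beyond the uniqueness bound, as ProSparse does for local atoms. Whether this is possible for off-grid pulses, and whether the bound (2) can be attained by a fast deterministic algorithm, are left open.
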